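# THE EXACT TENSOR RANK OF CONVOLUTIONAL ARITHMETIC CIRCUITS WITH A RANDOM FIRST LAYER AND LARGE POOLING WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convolutional arithmetic circuits (ConvACs) are a standard model for studying how depth and connectivity affect expressive power. The central quantity is the rank of the grid tensor, which is the size of the smallest equivalent shallow circuit. Matricization, the usual tool, cannot certify a rank above the square root of the number of tensor entries. We determine the rank exactly, far beyond this limit. Consider $N$ patches with $M$ features each, and a first layer with unshared random weights whose outputs are multiplied over two or more disjoint windows of size $P$. Suppose that $P\ge C_\varepsilon\log N$ and that at most $M^{(1-\varepsilon)P}$ channels are pooled. Then, with probability one, every multilinear function of the pooled windows has a unique smallest shallow circuit, namely its expansion into monomials. Under the same size conditions, rank is exactly multiplicative for independent random tensors of order $P$, and a random ConvAC with product-pooled dense connections has a rank given by a closed formula.

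## 1 INTRODUCTION

Architectures such as ResNet (He et al., 2016) and DenseNet (Huang et al., 2016) combine depth with connections between distant layers. One way to measure what such a design provides is to ask how large a shallow network must be to compute the same function. For ConvACs, which have linear activations and product pooling, Cohen et al. (2016) showed that this size is the rank of a tensor of order $N$ with $M^N$ entries. They proved that a random deep ConvAC with first width $r_0$ has rank at least $\min(r_0,M)^{N/2}$. Khrulkov et al. (2018) obtained a similar bound for recurrent networks. Both arguments rearrange the tensor into a matrix, so neither can go beyond $M^{N/2}$.

Anonymous (2018) used tensor rank to compare dense and standard ConvACs. That analysis needs to know when the ranks of random tensors add and multiply. Its Lemma 2 gives multiplicativity for tensors of order $P$ and rank at most $M^{P/2}$, again by matricization. Wider networks were left open because too little was known about the rank of random tensors.

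The difficulty is familiar in tensor theory. Rank is not multiplicative in general (Christandl et al., 2018), and neither is border rank (Christandl et al., 2019). Ballico et al. (2019) asked for conditions that guarantee multiplicativity, and studied when the minimal decompositions of a product are themselves products. Lower bounds from generalized flattenings do multiply, but they never exceed $2^PM^{\lfloor P/2\rfloor}$ (Efremenko et al., 2018). Recent results beyond such barriers concern nonlinear equations and specially constructed tensors (Doležálek & Michałek, 2026; Lovitz, 2026; Narayanan, 2026). Generic identifiability theorems, such as those of Chiantini & Ottaviani (2012), reach high ranks when each summand has its own free parameters. In a deep network, exponentially many summands are built from the same few weights.

In this work we compute the rank of such tensors and find all their minimal decompositions. We assume an unshared random first layer, at least two pooling windows of size $P\ge C_\varepsilon\log N$, and at most $M^{(1-\varepsilon)P}$ pooled channels. Under these assumptions we prove three results.

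- **The rank is the number of monomials.** Expand the score function in the outputs of the first pooling layer. This expansion is the only minimal decomposition. The statement holds for all upper layers simultaneously, so they may be trained after the first layer is drawn.
- **Rank is exactly multiplicative for independent random tensors** of rank up to $M^{(1-\varepsilon)P}$. No tensor of order $P$ has rank above $M^{P-1}$, so this range is nearly complete on a logarithmic scale.
- **The effect of product-pooled dense connections on the rank is explicit.** With random weights, the shortest connection leaving the input determines the increase. All other connections leave the rank unchanged.

The proof starts from the osculating form of Terracini's lemma (Ballico & Fontanari, 2005). It also draws on spaces of partial derivatives (Nisan & Wigderson, 1997), algebraically independent coefficients (Shoup & Smolensky, 1997), and specialization to error-correcting codes (Catalisano et al., 2002). These tools lead to a dimension count that is close to tight. The main new step turns that near equality into an exact one, by forcing some term of any competing decomposition to be a monomial of the network.

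Section 2 fixes notation, and Section 3 writes ConvACs as sums of monomial tensors. Section 4 states the main theorem, and Section 5 applies it to dense connectivity. The appendices contain the proofs.

## 2 PRELIMINARIES

We write $[I]=\{1,\dots,I\}$, and $\mathbf e_1,\dots,\mathbf e_M$ for the standard basis. Throughout, $M\ge2$. A *rank-one* tensor is a nonzero tensor $\mathbf u_1\otimes\cdots\otimes\mathbf u_N\in(\mathbb C^M)^{\otimes N}$. The *rank* of $\mathcal A$ is the least number of rank-one tensors with sum $\mathcal A$. A minimal decomposition is *unique* if every other one consists of the same rank-one tensors. The *border rank* is the least $R$ such that $\mathcal A$ is a limit of tensors of rank at most $R$.

Our lower bounds allow complex decompositions. The matching decompositions are real when the data are real, so the rank formulas also hold over $\mathbb R$.

A finite family of numbers is *generic* if it satisfies no nonzero polynomial equation with rational coefficients. There are only countably many such equations. Hence numbers drawn from a joint distribution with a density are generic with probability one. The word *random* always refers to such a distribution.

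Finally,
$$V(P,s)=\sum_{i=0}^{s}\binom Pi(M-1)^i$$
is the size of a Hamming ball of radius $s$ in $[M]^P$.

## 3 CONVOLUTIONAL ARITHMETIC CIRCUITS AS SUMS OF MONOMIAL TENSORS

The input consists of patches $\mathbf x_1,\dots,\mathbf x_N$. Each patch is described by linearly independent features $\mathbf f=(f_1,\dots,f_M)$. A ConvAC computes a score
$$h(\mathbf X)=\sum_{d_1,\dots,d_N=1}^M\mathcal A_{d_1,\dots,d_N}\prod_{j=1}^Nf_{d_j}(\mathbf x_j),$$
where $\mathcal A$ is its *grid tensor*. A shallow ConvAC over the same features needs exactly as many hidden channels as the real rank of $\mathcal A$ (Cohen et al., 2016).

In a deep ConvAC the patches are the leaves of a tree with levels $0,\dots,L$, and nodes on the same level have equally many children. The first convolution computes $\langle\mathbf a^{z,j},\mathbf f(\mathbf x_j)\rangle$ at leaf $j$, for $z\in[r_0]$. A node on level $l\ge1$ multiplies the outputs of its children channel by channel. Its convolution then maps this list linearly to $r_l\ge1$ channels. Every node has its own weights, and the root outputs the score.

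A *dense connection* into level $l$ starts from the input features, or from the input or output of a convolution on a lower level. It multiplies each channel of that feature map over all positions beneath a node, and appends the products to the node's list. This covers the intra-block connections and the product-pooled inter-block connections of Anonymous (2018).

The nodes on level one divide $[N]$ into $m$ *windows* $W_1,\dots,W_m$ of size $P$, so $N=mP$. Let $b(j)$ be the index of the window containing $j$. Put $Z=r_0$ if no connection leaves the input. Otherwise put $Z=r_0+M$ and $\mathbf a^{r_0+d,j}=\mathbf e_d$. The pooled channels are
$$y_{b,z}=\prod_{j\in W_b}\langle\mathbf a^{z,j},\mathbf f(\mathbf x_j)\rangle,\qquad b\in[m],\ z\in[Z].$$

By induction on the level, every later feature is a linear combination of products containing one $y_{b,z}$ from each window beneath its node. Thus $h=\sum_g c_g\,y_{1,g_1}\cdots y_{m,g_m}$, and the grid tensor is
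$$\mathcal A(c)=\sum_{g\in[Z]^m}c_g\,\mathcal M_g,\qquad \mathcal M_g=\bigotimes_{j=1}^N\mathbf a^{g_{b(j)},\,j}. \tag{1}$$
We call $\mathcal M_g$ a *monomial tensor*. The upper layers enter only through the array $c$. Clearly $\operatorname{rank}\mathcal A(c)\le\|c\|_0$, where $\|c\|_0$ is the number of nonzero entries.

## 4 EXACT RANK BEYOND MATRICIZATION

Our size condition is
$$m\ge2,\qquad 2\le Z\le\frac{M^P}{V(P,8\tau)},\qquad\text{where }\tau=\lceil5\ln N\rceil. \tag{2}$$
For $x=8\tau/P\le1$ we have $V(P,8\tau)\le(eM/x)^{xP}\le M^{Px(1+\log_2(e/x))}$, and $x(1+\log_2(e/x))\to0$ as $x\to0$. So for every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $M$, such that (2) holds whenever
$$m\ge2,\qquad P\ge C_\varepsilon\ln N,\qquad 2\le Z\le M^{(1-\varepsilon)P}.$$

### 4.1 ARBITRARY UPPER LAYERS

**Theorem 4.1** *Assume (2), and let the entries of the vectors $\mathbf a^{z,j}$, $z\in[Z]$, $j\in[N]$, be generic. Then for every complex array $c$,*
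$$\operatorname{rank}\mathcal A(c)=\|c\|_0,$$
*and the nonzero terms of (1) form the unique minimal decomposition.*

**Proof** See Appendix B.1.

The coefficients may depend on the first-layer weights in any way. The theorem therefore exhibits a space of dimension $Z^m$, described by only $ZNM$ numbers, on which tensor rank equals Hamming weight.

Some upper bound on $Z$ is necessary. If $c\equiv1$, then $\mathcal A(c)$ is a product of $m$ tensors of order $P$, and its rank is at most $M^{(P-1)m}$. The conclusion thus fails for $Z>M^{P-1}$.

Allowing arbitrarily accurate approximation saves at most a small fraction of the terms.

**Proposition 1** *Under the assumptions of Theorem 4.1, the border rank of $\mathcal A(c)$ is at least $(1-N^{-2})\|c\|_0$.*

**Proof** See Appendix B.2.

### 4.2 PRODUCTS OF RANDOM TENSORS

**Corollary 1** *Assume (2). For $b\in[m]$, let $\mathcal A_b$ be a sum of $Z_b\le Z$ rank-one tensors of order $P$, where the entries of all the factors are jointly random. With probability one,*
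$$\operatorname{rank}(\mathcal A_1\otimes\cdots\otimes\mathcal A_m)=\prod_{b=1}^m\operatorname{rank}\mathcal A_b=\prod_{b=1}^mZ_b,$$
*and the product of the given decompositions is the unique minimal one.*

**Proof** Add unused generic channels so that each window has $Z$ of them. Apply Theorem 4.1 to the indicator array of $[Z_1]\times\cdots\times[Z_m]$. The middle expression lies between the other two, since rank is submultiplicative. ∎

For two factors, the corollary covers ranks up to $M^P/(PM)^{O(\log P)}$, compared with $M^{P/2}$ in Anonymous (2018, Lemma 2). When $M\ge5$ and $P$ is large, this range also exceeds the limit $2^PM^{\lfloor P/2\rfloor}$ for generalized flattenings.

## 5 IMPLICATIONS FOR DENSE CONNECTIVITY

**Theorem 5.1** *Consider a ConvAC as in Section 3, with unshared weights and any product-pooled dense connections, that satisfies (2).*

*(a) If the first layer is random, then with probability one the conclusion of Theorem 4.1 holds for all values of the upper weights.*

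*(b) Suppose that all weights are random. If no connection leaves the input, then with probability one*
$$\operatorname{rank}\mathcal A=r_0^{\,m}.$$
*Otherwise, consider the lowest level reached by a connection from the input, and let $w$ be the number of windows beneath each of its nodes. With probability one,*
$$\operatorname{rank}\mathcal A=(r_0^{\,w}+M)^{m/w}.$$

**Proof** See Appendix B.3.

In this regime, a connection in the first block multiplies the size of the equivalent shallow circuit by exactly $(1+M/r_0)^m$. Longer connections from the input have a smaller effect on the rank, and connections from hidden layers have none. The latter may still enlarge the class of realizable functions, but the rank of a random grid tensor does not detect this.

The expansion (1) also shows why ranks cannot be added over the channels of a deep layer: different channels reuse the same monomials. In particular, the value $\prod_l r_l^{2^{L-l-1}}$ asserted in the proof of Theorem 5.3 of Anonymous (2018) is too large whenever a later hidden width exceeds one. With windows of size two, (1) already bounds the rank of a standard ConvAC by $r_0^{N/2}$. Our proofs use no result from that paper.

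Theorem 5.1 also gives an exact form of depth efficiency. Fix $M$ and $\varepsilon$, and take $P=\Theta(\log N)$ large enough and $r_0=\lfloor M^{(1-\varepsilon)P}\rfloor$. A random standard ConvAC of size polynomial in $N$ then needs exactly $r_0^{N/P}=M^{(1-\varepsilon-o(1))N}$ shallow channels.

The results are asymptotic in nature, since our constants require windows of at least several hundred patches. They do not cover windows of size two or shared first-layer weights. We also do not know whether, for $Z>M^{P/2}$, the dependence of $P$ on the number of windows can be removed.

## REFERENCES

Anonymous. A tensor analysis on dense connectivity via convolutional arithmetic circuits. Manuscript under double-blind review, 2018.

E. Ballico and C. Fontanari. A Terracini lemma for osculating spaces with applications to Veronese surfaces. *Journal of Pure and Applied Algebra*, 195, 2005.

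E. Ballico, A. Bernardi, F. Gesmundo, A. Oneto, and E. Ventura. Geometric conditions for strict submultiplicativity of rank and border rank. arXiv:1909.03811, 2019.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

M. V. Catalisano, A. V. Geramita, and A. Gimigliano. Ranks of tensors, secant varieties of Segre varieties and fat points. *Linear Algebra and its Applications*, 355, 2002.

L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 2012. arXiv:1103.2696.

M. Christandl, A. K. Jensen, and J. Zuiddam. Tensor rank is not multiplicative under the tensor product. *Linear Algebra and its Applications*, 2018. arXiv:1705.09379.

M. Christandl, F. Gesmundo, and A. K. Jensen. Border rank is not multiplicative under the tensor product. *SIAM Journal on Applied Algebra and Geometry*, 2019. arXiv:1801.04852.

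N. Cohen, O. Sharir, and A. Shashua. On the expressive power of deep learning: A tensor analysis. In *COLT*, 2016.

M. Doležálek and M. Michałek. Nonlinear methods for tensors: determinantal equations for secant varieties beyond cactus. arXiv:2602.12762, 2026.

K. Efremenko, A. Garg, R. Oliveira, and A. Wigderson. Barriers for rank methods in arithmetic complexity. In *ITCS*, 2018.

K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. In *CVPR*, 2016.

G. Huang, Z. Liu, K. Q. Weinberger, and L. van der Maaten. Densely connected convolutional networks. arXiv:1608.06993, 2016.

V. Khrulkov, A. Novikov, and I. Oseledets. Expressive power of recurrent neural networks. In *ICLR*, 2018.

B. Lovitz. Explicit tensors beyond the linear flattening barrier. arXiv:2610.08504, 2026.

A. K. Narayanan. Arithmetic circuit lower bounds from sumset expansion. arXiv:2607.15848, 2026.

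N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1997.

V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6, 1997.

## A PRELIMINARY LEMMAS

We work under the assumptions of Theorem 4.1 and put
$$n=M-1,\qquad t=m\tau,\qquad V_s=V(N,s).$$
Since $Z\ge2$, condition (2) forces $P>8\tau$. Also $\tau\ge4$. Hence $N>64$ and $t<N/8$.

**Osculating spaces.** Fix a rank-one tensor $\mathcal U=\mathbf u_1\otimes\cdots\otimes\mathbf u_N$ together with its factors. Let $O_s(\mathcal U)$ be the span of all tensors obtained by replacing at most $s$ factors with arbitrary vectors, and let $O_{-1}(\mathcal U)=0$. Completing each $\mathbf u_j$ to a basis shows that $\dim O_s(\mathcal U)=V_s$ and that
$$G_s(\mathcal U):=O_s(\mathcal U)/O_{s-1}(\mathcal U)=\bigoplus_{J\subseteq[N],\ |J|=s}\ \bigotimes_{j\in J}\mathbb C^M/\mathbb C\mathbf u_j .$$
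Write $\pi_J$ for the projection onto the summand indexed by $J$. Write $[\mathbf v]_j$ for the class of $\mathbf v$ in $\mathbb C^M/\mathbb C\mathbf u_j$.

The sum $G(\mathcal U)=\bigoplus_sG_s(\mathcal U)$ is a commutative graded algebra. Summands with disjoint index sets multiply by the tensor product, and all other products of summands are zero.

**Operators.** Extend the generic weights to a transcendence basis of $\mathbb C$ over $\mathbb Q$. The partial derivatives with respect to the weights extend to derivations of the field $\mathbb C$, because derivations extend through algebraic extensions in characteristic zero. We can therefore differentiate any complex number with respect to a weight.

For $\mathbf v\in\mathbb C^M$, put
$$\partial_{z,j,\mathbf v}=\sum_d v_d\,\frac{\partial}{\partial a^{z,j}_d}.$$
This derivation acts entrywise on vectors and tensors. It sends $\mathbf a^{z,j}$ to $\mathbf v$, and it kills all other weight vectors and all standard basis vectors. For an $M\times M$ matrix $\xi$, let $\xi^{(j)}$ denote its action on mode $j$.

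Let $\mathcal L$ be the complex vector space of formal sums $\alpha=\partial+\sum_j\xi_j^{(j)}$, where $\partial$ is a linear combination of the derivations above. Each $\alpha$ acts additively on tensors. Its *symbol* at $\mathcal U$ is
$$\sigma_{\mathcal U}(\alpha)=\sum_{j=1}^N[\partial\mathbf u_j+\xi_j\mathbf u_j]_j\in G_1(\mathcal U).$$
This expression is $\mathbb C$-linear in $\alpha$. It therefore extends to a homomorphism of graded algebras $\sigma_{\mathcal U}:\operatorname{Sym}\mathcal L\to G(\mathcal U)$.

We abbreviate $\sigma_{\mathcal M_g}$ to $\sigma_g$. Note that $\sigma_g(\partial_{z,j,\mathbf v})$ equals $[\mathbf v]_j$ if $g_{b(j)}=z$, and is zero otherwise.

**Lemma 1** *Each $\alpha\in\mathcal L$ maps $O_s(\mathcal U)$ into $O_{s+1}(\mathcal U)$. The induced map $G_s(\mathcal U)\to G_{s+1}(\mathcal U)$ is multiplication by $\sigma_{\mathcal U}(\alpha)$.*

**Proof** By additivity, it suffices to consider $\gamma\,\mathbf v_1\otimes\cdots\otimes\mathbf v_N$, where $\gamma\in\mathbb C$ and $\mathbf v_j=\mathbf u_j$ outside a set $J$ of size $s$. By the Leibniz rule, its image is
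$$(\partial\gamma)\,\mathbf v_1\otimes\cdots\otimes\mathbf v_N+\gamma\sum_j\mathbf v_1\otimes\cdots\otimes(\partial\mathbf v_j+\xi_j\mathbf v_j)\otimes\cdots\otimes\mathbf v_N .$$
The first term and the terms with $j\in J$ lie in $O_s(\mathcal U)$. The remaining terms lie in $O_{s+1}(\mathcal U)$, and their classes add up to $\sigma_{\mathcal U}(\alpha)\cdot\gamma\prod_{j\in J}[\mathbf v_j]_j$. ∎

Call $J\subseteq[N]$ *balanced* if $1\le|J\cap W_b|\le4\tau$ for every $b$. Let $\beta$ be the number of unbalanced sets of size at most $t$. For $s\le t$, put
$$D_s=\sum_{J\text{ unbalanced},\ |J|\le s}n^{|J|}\ \le\ \beta n^s .$$

**Lemma 2** *We have $20N^2\beta\le\binom{N-2}{t-2}$. In particular, $D_t\le V_t/(20N^2)$.*

**Proof** Fix a window and a size $s\le t$. Since $t\le(N-P)/2$, the number of $s$-sets missing the window is at most
$$\binom{N-P}{t}\le(1-1/m)^t\binom Nt\le e^{-\tau}\binom Nt .$$
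By a union bound, the fraction of $s$-sets with at least $4\tau$ elements in the window is at most
$$\binom P{4\tau}\Big(\frac tN\Big)^{4\tau}\le\Big(\frac{eP}{4\tau}\cdot\frac\tau P\Big)^{4\tau}\le e^{-\tau}.$$
As $\binom Ns\le\binom Nt$, we obtain $\beta\le2m(t+1)e^{-\tau}\binom Nt$. On the other hand, $t\ge4m$ gives
$$\binom{N-2}{t-2}=\frac{t(t-1)}{N(N-1)}\binom Nt\ge\frac{m(t+1)}{N^2}\binom Nt .$$
Thus $\beta/\binom{N-2}{t-2}\le2N^2e^{-\tau}\le2N^{-3}\le1/(20N^2)$. The second claim follows from $V_t\ge\binom Nt n^t$. ∎

**Lemma 3** *Let $H_g$ be the span of the tensors obtained from $\mathcal M_g$ by replacing at most $4\tau$ factors in each window. Then the sum $\sum_{g\in[Z]^m}H_g$ is direct.*

**Proof** We have $H_g=\bigotimes_bH_{b,g_b}$, where $H_{b,z}=O_{4\tau}\big(\bigotimes_{j\in W_b}\mathbf a^{z,j}\big)$. It is therefore enough to prove that $\sum_zH_{b,z}$ is direct for each $b$.

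By (2), a greedy choice gives words $\omega^1,\dots,\omega^Z\in[M]^{W_b}$ with pairwise Hamming distances greater than $8\tau$. For each $z$ and each word $d$ within distance $4\tau$ of $\omega^z$, form the tensor whose $j$-th factor is $\mathbf a^{z,j}$ if $d_j=\omega^z_j$, and $\mathbf e_{d_j}$ otherwise. This gives $V(P,4\tau)=\dim H_{b,z}$ elements of each $H_{b,z}$.

The entries of these tensors are integer polynomials in the weights. Under the substitution $\mathbf a^{z,j}=\mathbf e_{\omega^z_j}$, the tensors become distinct standard basis tensors. Hence some maximal minor of the whole family is a nonzero polynomial, and it does not vanish at generic weights. The family is therefore independent and contains a basis of each $H_{b,z}$. ∎

Now fix an array $c$ with support $E$, and put $K=|E|$. Define
$$\rho_s:\operatorname{Sym}^s\mathcal L\to\bigoplus_{g\in E}G_s(\mathcal M_g),\qquad \rho_s(F)=(c_g\,\sigma_g(F))_{g\in E}.$$
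A *probe of size $s$* is a product
$$F=\prod_{j\in J}\partial_{g_{b(j)},\,j,\,\mathbf e_{d_j}},$$
where $g\in E$, the set $J$ is balanced of size $s$, and $d_j\in\{2,\dots,M\}$. A probe also acts on tensors, by composing its factors in increasing order of $j$. For $s\le t$, there are $K(V_s-D_s)$ probes of size at most $s$.

**Lemma 4** *(a) The images under $\rho_s$ of the probes of size $s$ are linearly independent. (b) The tensors $F(\mathcal A(c))$, where $F$ ranges over all probes, are linearly independent.*

**Proof** Let $F$ be the probe given by $(g,J,d)$. If $g'\ne g$, then $J$ meets a window in which $g'$ and $g$ differ, so $\sigma_{g'}(F)=0$. Also $\sigma_g(F)=\prod_{j\in J}[\mathbf e_{d_j}]_j$. Every weight vector has a nonzero first coordinate, so $[\mathbf e_2]_j,\dots,[\mathbf e_M]_j$ is a basis of the quotient in mode $j$. This proves (a).

For (b), the Leibniz rule shows that $F(c_{g'}\mathcal M_{g'})$ is a combination of tensors that differ from $\mathcal M_{g'}$ only in modes belonging to $J$. It therefore lies in $H_{g'}$, for every $g'$.

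Suppose that $\sum_F\gamma_FF(\mathcal A(c))=0$ is a nontrivial relation. By Lemma 3, $\sum_F\gamma_FF(c_{g'}\mathcal M_{g'})=0$ for each $g'\in E$. Let $s$ be the largest size of a probe with $\gamma_F\neq0$. Taking classes in $G_s(\mathcal M_{g'})$ and using Lemma 1 gives a nontrivial relation among the vectors in (a), which is impossible. ∎

## B DEFERRED PROOFS

### B.1 PROOF OF THEOREM 4.1

Suppose that
$$\sum_{g\in E}c_g\mathcal M_g=\sum_{i=1}^R\mathcal U_i,\qquad1\le R\le K, \tag{3}$$
where each $\mathcal U_i$ has rank one. Steps 1 to 3 show that some $\mathcal U_i$ is a multiple of a monomial tensor. Step 4 removes this term and concludes by induction.

Write $\sigma'_i=\sigma_{\mathcal U_i}$, and define
$$\rho'_s:\operatorname{Sym}^s\mathcal L\to\bigoplus_{i=1}^RG_s(\mathcal U_i),\qquad\rho'_s(F)=(\sigma'_i(F))_i .$$

**Step 1: dimension counts.** Let $s\le t$. For the probes $F$ of size at most $s$, the tuples $(F(\mathcal U_i))_i$ lie in $\bigoplus_iO_s(\mathcal U_i)$. They are independent, because their sums $F(\mathcal A(c))$ are independent by Lemma 4. Taking $s=t$ gives $RV_t\ge K(V_t-D_t)$, and so by Lemma 2
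$$R\ge K/2. \tag{4}$$

The span of these tuples has codimension $RV_s-K(V_s-D_s)\le KD_s$. By Lemma 1, its image in $\bigoplus_iG_s(\mathcal U_i)$ lies in the image of $\rho'_s$. Therefore
$$\operatorname{codim}(\operatorname{im}\rho'_s)\le KD_s. \tag{5}$$

Next, let $X_s$ be the space of tuples $((\mathcal B_g)_{g\in E},(\mathcal C_i)_{i\in[R]})$ such that
$$\mathcal B_g\in O_s(\mathcal M_g),\qquad\mathcal C_i\in O_s(\mathcal U_i),\qquad\sum_g\mathcal B_g=\sum_i\mathcal C_i .$$
The space $X_t$ is the kernel of the map $\sum_g\mathcal B_g-\sum_i\mathcal C_i$, defined on a space of dimension $(K+R)V_t$. By Lemma 4(b), this map has rank at least $K(V_t-D_t)$. Hence
$$\dim X_t\le K(V_t+D_t).$$

Applying $s$ operators from $\mathcal L$ to every term of (3) gives an element of $X_s$. The quotient $X_s/X_{s-1}$ embeds in $\bigoplus_gG_s(\mathcal M_g)\oplus\bigoplus_iG_s(\mathcal U_i)$. By Lemma 1 and linearity, it contains $(\rho_sF,\rho'_sF)$ for every $F\in\operatorname{Sym}^s\mathcal L$. Thus
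$$\dim X_s/X_{s-1}\ge\operatorname{rank}\rho_s+\dim\rho'_s(\ker\rho_s).$$
Summing over $0\le s\le t$ and using Lemma 4(a), we get
$$\dim X_t\ge K(V_t-D_t)+\dim\rho'_t(\ker\rho_t).$$
Comparison with the upper bound gives
$$\dim\rho'_t(\ker\rho_t)\le2KD_t. \tag{6}$$

**Step 2: one term nearly satisfies the equations of the monomials.** For $q\in\{1,2\}$, put
$$Q_i^q=\sigma'_i(\ker\rho_q)\subseteq G_q(\mathcal U_i),\qquad\delta_i^q=\max_{|J|=q}\frac{\dim\pi_JQ_i^q}{n^q}.$$
We show that $\delta_i^1+\delta_i^2\le1/10$ for some $i$.

Fix $q$, and let $\ell=\binom Nqn^q=\dim G_q(\mathcal U_i)$. Choose $F_1,\dots,F_\ell\in\ker\rho_q$ whose symbols span $Q_i^q$ for every $i$. Such a choice exists because each $i$ imposes a nonempty Zariski-open condition on $(\ker\rho_q)^\ell$. Consider the linear map
$$\Big(\bigoplus_iG_{t-q}(\mathcal U_i)\Big)^{\ell}\to\bigoplus_iG_t(\mathcal U_i),\qquad(Y_{\nu,i})_{\nu,i}\mapsto\Big(\sum_{\nu=1}^{\ell}\sigma'_i(F_\nu)\,Y_{\nu,i}\Big)_i .$$
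Its image is $\bigoplus_iQ_i^q\,G_{t-q}(\mathcal U_i)$, where a product of subspaces means the span of the products.

The subspace $(\operatorname{im}\rho'_{t-q})^\ell$ has codimension at most $\ell KD_{t-q}$, by (5). It is mapped into $\rho'_t(\ker\rho_t)$, since every multiple of $F_\nu$ of degree $t$ lies in $\ker\rho_t$. Together with (6), this yields
$$\sum_i\dim\big(Q_i^q\,G_{t-q}(\mathcal U_i)\big)\le2KD_t+\ell KD_{t-q}\le K\beta n^t\Big(2+\binom Nq\Big). \tag{7}$$

To bound the left side from below, fix $i$ and a set $J$ attaining $\delta_i^q$. Multiply $Q_i^q$ by the summands of $G_{t-q}(\mathcal U_i)$ whose index sets avoid $J$. Then project onto the summands whose index sets contain $J$. Only the $J$-component of $Q_i^q$ survives, and we obtain the tensor product of $\pi_JQ_i^q$ with a space of dimension $\binom{N-q}{t-q}n^{t-q}$. Consequently
$$\dim\big(Q_i^q\,G_{t-q}(\mathcal U_i)\big)\ge\delta_i^q\binom{N-q}{t-q}n^t\ge\delta_i^q\binom{N-2}{t-2}n^t .$$

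Insert this into (7) and add the cases $q=1,2$. Since $4+N+\binom N2\le N^2$, Lemma 2 and (4) give
$$\sum_i(\delta_i^1+\delta_i^2)\le\frac{K\beta N^2}{\binom{N-2}{t-2}}\le\frac K{20}\le\frac R{10}.$$
The required index therefore exists.

**Step 3: this term is a multiple of a monomial tensor.** Fix such an index $i$. Write $\mathcal U_i=\mathbf u_1\otimes\cdots\otimes\mathbf u_N$, $\sigma=\sigma'_i$ and $Q^q=Q_i^q$. For $S\subseteq[Z]$, let $\mathcal L_{S,j}$ be the span of the derivations $\partial_{z,j,\mathbf v}$ with $z\in S$. Put
$$A_j(S)=\pi_{\{j\}}\sigma(\mathcal L_{S,j}),\qquad\phi_j(S)=\frac{\dim A_j(S)}{n} .$$
Each $\phi_j$ is subadditive and vanishes on the empty set. We need two further properties.

*(i) We have $\phi_j([Z])\ge9/10$. If $\mathbf u_j$ is not proportional to $\mathbf a^{z,j}$, then also $\phi_j([Z]\setminus\{z\})\ge9/10$.*

For a matrix $\xi$, let $\alpha_\xi=\sum_{z'}\partial_{z',j,\xi\mathbf a^{z',j}}$. The operators $\alpha_\xi$ and $\xi^{(j)}$ have the same symbol at every monomial tensor. Hence $\alpha_\xi-\xi^{(j)}\in\ker\rho_1$, and
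$$[\xi\mathbf u_j]_j\in\pi_{\{j\}}\sigma(\alpha_\xi)+\pi_{\{j\}}Q^1 .$$
As $\xi$ varies, the left side fills a space of dimension $n$, while $\dim\pi_{\{j\}}Q^1\le n/10$. This proves the first claim. For the second, restrict to matrices with $\xi\mathbf a^{z,j}=0$. Then $\alpha_\xi\in\mathcal L_{[Z]\setminus\{z\},j}$, and $\xi\mathbf u_j$ is still arbitrary.

*(ii) If $j\ne j'$ lie in the same window and $S\cap S'=\emptyset$, then $\phi_j(S)\,\phi_{j'}(S')\le1/10$.*

Take $\alpha\in\mathcal L_{S,j}$ and $\alpha'\in\mathcal L_{S',j'}$. A monomial tensor uses only one channel in each window, so $\alpha\alpha'\in\ker\rho_2$. Also $\alpha\xi^{(j)}\in\ker\rho_2$ for every $\xi$, because at a monomial tensor both symbols lie in mode $j$.

Choose $\xi$ with $[\xi\mathbf u_j]_j=\pi_{\{j\}}\sigma(\alpha')$. Then $\sigma(\alpha'-\xi^{(j)})$ has no component in mode $j$, and so
$$\pi_{\{j,j'\}}\,\sigma\big(\alpha(\alpha'-\xi^{(j)})\big)=\pi_{\{j\}}\sigma(\alpha)\otimes\pi_{\{j'\}}\sigma(\alpha').$$
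Thus $A_j(S)\otimes A_{j'}(S')\subseteq\pi_{\{j,j'\}}Q^2$. The latter space has dimension at most $n^2/10$, which proves (ii).

Now fix a window and a mode $j$ in it. We claim that $\phi_j(\{z\})\ge1/4$ for some $z$. Otherwise, take a minimal set $S$ with $\phi_j(S)\ge1/4$. Subadditivity gives $\phi_j(S)<1/2$, and then (i) gives $\phi_j([Z]\setminus S)>2/5$. For any other mode $j'$ of the window, (ii) implies
$$\phi_{j'}([Z])\le\phi_{j'}(S)+\phi_{j'}([Z]\setminus S)\le\tfrac14+\tfrac25<\tfrac9{10},$$
contrary to (i).

Fix such a $z$, and let $j'\ne j$ be any mode of the window. By (ii), $\phi_{j'}([Z]\setminus\{z\})\le2/5$. By (i), $\mathbf u_{j'}$ is then proportional to $\mathbf a^{z,j'}$, and $\phi_{j'}(\{z\})\ge1/2$. A second use of (ii) gives $\phi_j([Z]\setminus\{z\})\le1/5$, so $\mathbf u_j$ is proportional to $\mathbf a^{z,j}$ as well.

This argument applies to every window. Hence $\mathcal U_i=\gamma\mathcal M_g$ for some $g\in[Z]^m$ and some $\gamma\ne0$.

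**Step 4: induction.** We prove the following statement for all $c$, by induction on $R$: if $\mathcal A(c)$ is a sum of $R\le\|c\|_0$ rank-one tensors, then $R=\|c\|_0$ and these tensors are the nonzero terms of (1).

For $R=0$, Lemma 3 gives $c=0$. For $R\ge1$, Steps 1 to 3 provide a term $\gamma\mathcal M_g$. Let $c'$ be obtained from $c$ by subtracting $\gamma$ from $c_g$. The remaining $R-1$ terms add up to $\mathcal A(c')$, and
$$R-1\le\|c\|_0-1\le\|c'\|_0 .$$
By the induction hypothesis, both inequalities are equalities and the remaining terms are the nonzero terms of $\mathcal A(c')$. The equality $\|c'\|_0=\|c\|_0-1$ forces $\gamma=c_g$. This proves the statement, and with it the theorem. ∎

### B.2 PROOF OF PROPOSITION 1

We use the standard description of border rank by curves. If a complex tensor $\mathcal A$ has border rank at most $R$, then there are at most $R$ rank-one tensors $\mathcal U_i$ over the Laurent series field $\mathbb C((\epsilon))$ with $\sum_i\mathcal U_i=\mathcal A+O(\epsilon)$. See Bürgisser et al. (1997, Section 20.6), where the argument is written for order three and does not depend on the order.

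Apply this to $\mathcal A(c)$, and extend the derivations to $\mathbb C((\epsilon))$ coefficient by coefficient. Lemma 1 holds over this field with the same proof. A probe $F$ of size at most $t$ therefore sends $\sum_i\mathcal U_i$ into $\sum_iO_t(\mathcal U_i)$, a space of dimension at most $RV_t$.

The resulting tensors have the form $F(\mathcal A(c))+O(\epsilon)$. Their constant terms are independent by Lemma 4(b), so they are independent over $\mathbb C((\epsilon))$. Hence $RV_t\ge\|c\|_0(V_t-D_t)$, and Lemma 2 completes the proof. ∎

### B.3 PROOF OF THEOREM 5.1

**(a)** With probability one, the first-layer weights are generic. If no connection leaves the input, Theorem 4.1 applies directly.

Otherwise, choose $M\times M$ matrices $T_1,\dots,T_N$ whose entries, together with those weights, are generic. These matrices are invertible. The vectors $T_j\mathbf a^{z,j}$, for $z\in[r_0+M]$, include the columns of $T_j$. Their entries therefore generate the same field as the weights and the matrices together. This field has transcendence degree $NM(r_0+M)$, which equals the number of entries, so the transformed vectors are generic.

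Theorem 4.1 applies to the transformed vectors. The invertible map $T_1\otimes\cdots\otimes T_N$ and its inverse preserve rank-one tensors, so the conclusion transfers to the original vectors.

**(b)** By (a), it remains to count the nonzero coefficients. Each $c_g$ is a polynomial with nonnegative coefficients in the upper weights. It is therefore nonzero with probability one if it is nonzero when all upper weights equal one, and it vanishes identically otherwise.

Set all upper weights to one. For a node $v$ on level at least one, let $S(v)$ be the set of monomials in the variables $y_{b,z}$ that occur in its list. No cancellation occurs, so every output of $v$ contains exactly these monomials. Three observations determine $S(v)$.

- On level one, ordinary pooling contributes $y_{b,1},\dots,y_{b,r_0}$. On higher levels, it contributes all products of one monomial from each child. Consequently $S(v)$ contains all products of one monomial from each descendant on any fixed level $l\ge1$.
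- A connection that starts on a level $l\ge1$, or at the output of the first convolution, contributes only products of this kind. It adds no monomial.
- A connection from the input contributes the $M$ monomials $\prod_by_{b,r_0+d}$, where $d\in[M]$ and $b$ ranges over the windows beneath $v$. They are new on the lowest level reached by such a connection. On higher levels they are products of monomials already present.

Without connections from the input, the root thus has $r_0^m$ monomials. With such connections, each of the $m/w$ nodes on the lowest level reached has $r_0^w+M$ monomials, and the root has $(r_0^w+M)^{m/w}$. ∎
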